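\documentclass[12pt,a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\e}{\mathbf e}

\begin{document}

\title{Implementing Optimal Risk Sharing\\ When the Designer Does Not Know Who Colludes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Participants in a risk-sharing syndicate can form cartels that play as one
party and reinsure their members afterwards. This paper shows that a designer
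who knows neither the utilities nor the cartels can still prescribe how the
gains from risk sharing are divided. We assume cash-invariant utilities,
existence of an efficient allocation, and commitment to the procedure. Cartels
are fixed before play, and utilities and cartels are common knowledge among the
participants. Take any efficient division of the gains that depends only on the
cartels and their utilities and gives each cartel at least its stand-alone
value. We construct a single mechanism that, for every partition of the
participants into at least two cartels, has a pure-strategy subgame-perfect
equilibrium and delivers this division in every such equilibrium. The mechanism
has perfect information, uses no lotteries, balances the budget on and off the
equilibrium path, and gives everyone a veto.

For concave monetary utilities and at least three participants, we then
determine which efficient and individually rational sharing rules can be
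implemented so that cartels neither gain nor lose. On any class of utilities
closed under rescaling and merging, these are exactly the competitive
(Arrow--Debreu) rules whose price depends only on the aggregate utility. The
conclusion is the same if only pairs can collude. When the equilibrium price is
unique, linear price schedules suffice.
\end{abstract}

\newpage
\section{Introduction}

A syndicate that shares a large loss must decide who bears which part of it,
and who pays whom for doing so. With monetary utilities, efficiency answers the
first question and is silent on the second. Choosing among the efficient
treaties is the problem that \citet{borch1962} left to negotiation.

\citet{ogaku2025} asks whether the participants can settle both questions
through their own choices under a procedure accepted in advance. That paper
extends the price-and-choose (P\&C) mechanism of \citet{echenique2025} to an
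infinite menu of risk allocations and shows that, under complete information
and weak$^\ast$ continuity, every subgame-perfect equilibrium is efficient.
The division of the gains is determined by the measure used to normalize
prices. It takes no account of the participants' individual initial positions.

The analysis also treats the participants as separate parties. Insurers,
however, can reinsure one another outside the procedure, and several members of
a syndicate may have the same owner. With monetary utilities, such a group
behaves as a single agent whose utility is the sup-convolution of its members'
utilities. We call it a cartel. In the leading example of \citet{ogaku2025},
the last two movers strictly gain by forming one
(Example~\ref{ex:layer}). The general mechanisms of \citet{moore1988} do not
address the difficulty. They balance the budget by paying fines to a third
participant, and a fine paid to a member of one's own cartel is no penalty.

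Which sharing rules can be implemented by a designer who does not know who
colludes with whom? We answer this question under complete information and
commitment. The cartels are fixed before play and known to the participants,
an efficient allocation is assumed to exist, and equilibria are in pure
strategies.

\vspace{12pt}

Our first result is a general implementation theorem. Let the designer specify,
for every partition into at least two cartels and every profile of
cash-invariant cartel utilities, an efficient division of the gains that gives
each cartel at least its stand-alone value. Theorem~\ref{thm:main} constructs
one mechanism whose equilibria all deliver this division, whatever the partition
and the utilities. Like P\&C, the mechanism is sequential and deterministic,
balances the budget after every history, and works with two participants.
In addition, each participant can insist on keeping her initial position. No
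continuity or concavity is needed.

We call the mechanism price-sign-and-choose. The first mover posts a treaty,
together with price schedules that are supposed to describe the cartels'
utilities. Everyone is asked to sign and to leave a small deposit with a
designated chooser. The chooser then either takes the treaty and returns the
deposits, or keeps them and calls a short test. A correct posting makes every
test end in a veto, so she takes the treaty. After an incorrect posting, tests
allow her cartel to take the entire surplus as well as the deposits. Someone
outside her cartel foresees this and refuses to sign. Thus the reward for
exposing a false posting is never paid, and it does not matter whether the
chooser is an ally of the first mover.

\vspace{12pt}

Our second result concerns Borch's selection problem. Suppose that the sharing
rule is to be implemented regardless of the cartel structure, so that each
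cartel receives exactly the sum of what the rule assigns to its members. No
group then has a reason to form a cartel or to dissolve one. With two
participants, every efficient and individually rational rule qualifies. With
three or more, on a class of concave monetary utilities closed under rescaling
and merging, Theorem~\ref{thm:selection} shows that such a rule qualifies if
and only if it is competitive at a price that depends only on the aggregate
utility. Cartels of two members are enough to force this conclusion. Neither
price taking nor a large number of participants is assumed.

When the equilibrium price is unique, the schedules can be taken to be linear,
with one common pricing functional (Theorem~\ref{thm:linear}). Finally, we show
that the weaker goal of making a single cartel unprofitable leads to the core.
We also show that the competitive mechanism has an equilibrium in which a
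cartel formed in secret gains at most an amount that the designer can make as
small as desired.

\subsection{Related Literature}

\subsubsection{Price-and-choose and subgame-perfect implementation}

\citet{echenique2025} and \citet{ogaku2025} implement efficient allocations
with a particular division of the surplus. \citet{funaki2026} add an acceptance
stage and bidding to P\&C and obtain the Shapley value of an associated game.
In these papers each participant plays for herself.

Announcing a state and exposing it to challenge is the method of
\citet{moore1988}. Our tests are sequences of outcomes ending in a preference
reversal, of the kind used by them and by \citet{abreu1990}.
\citet{herrero1992} study implementation by backward induction, and
\citet{rubinstein1992} use the no-trade outcome as a threat in bilateral trade.
What we add is a verification procedure that works without knowing which
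participants share a budget, together with tests that stay within the balanced
outcomes even when there are only two cartels.

\subsubsection{Implementation and collusion}

\citet{hart1999} argue that fines paid to a third party invite collusion.
\citet{baliga2009} show that a third party remains useful if the grand
coalition has the same contracting technology as its subcoalitions.
Closest to our subject, \citet{baliga2000} give a sufficient condition for
implementation with renegotiation in strong perfect equilibrium in exchange
economies, and apply it to risk sharing. \citet{schmeidler1980} implements
Walrasian allocations in both Nash and strong equilibrium. These concepts
differ from ours. Under a fixed cartel structure, participants in different
cartels cannot deviate jointly to leave a bad equilibrium, and we must exclude
such equilibria for every structure. On the other hand, we do not allow
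renegotiation between cartels.

A designer who does not know which coalitions can form is studied by
\citet{suh1996} and \citet{guo2022}, who give conditions for implementation by
static mechanisms. \citet{che2006} and \citet{csoka2025} study collusion under
private information. We are not aware of an earlier theorem implementing every
efficient and individually rational division under all cartel structures.

\subsubsection{Selection among efficient risk allocations}

Existence of efficient allocations under monetary utilities is treated by
\citet{jouini2008} and \citet{filipovic2008}, and the representation of a
syndicate by a single utility goes back to \citet{wilson1968}.
\citet{buhlmann1979} select an efficient treaty by a fairness condition, and
\citet{aase1993} by competitive equilibrium. \citet{blierwong2026} study the
core and entry monotonicity of the Arrow--Debreu rule and other rules.

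Theorem~\ref{thm:selection} is in the spirit of \citet{hurwicz1979}, who ties
Nash-implementable rules to Walrasian allocations under continuity assumptions.
Its necessity part combines two known techniques. Invariance under reallocation
within a group leads to a Cauchy equation, as in \citet{moulin1985} and
\citet{ju2007}. Immunity to fractional coalitions leads to supporting prices, as
in \citet{debreu1963} and \citet{aubin1981}. Its sufficiency part rests on
Theorem~\ref{thm:main}.

\medskip
Section~\ref{sec:prelim} sets out the model. Section~\ref{sec:mechanism}
presents the mechanism and the general implementation theorem.
Section~\ref{sec:selection} characterizes the competitive rules.
Section~\ref{sec:deterrence} treats deterrence and secret cartels.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries: Cartels and the competitive benchmark}\label{sec:prelim}

\subsection{Primitives}

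Let $L^\infty=L^\infty(\Omega,\mathcal F,\mathbb P)$ for a probability space
$(\Omega,\mathcal F,\mathbb P)$, and let $N=\{1,\dots,n\}$, $n\ge2$.
Participant $i$ has an initial position $X_i\in L^\infty$ and a monetary utility
$U_i:L^\infty\to\R$. This means that $U_i$ is concave, monotone, and cash
invariant: $U_i(Y+c)=U_i(Y)+c$ for $c\in\R$. We work with net trades and put
\[
G_i(Z):=U_i(X_i+Z)-U_i(X_i).
\]
A monetary utility that vanishes at $0$, such as $G_i$, is called a \emph{gain
function}. A \emph{profile} is a list $\theta=(G_i)_{i\in N}$ of gain functions.
The sets of trades and of cash transfers are
\[
\Z:=\Big\{a\in(L^\infty)^n:\sum_i a_i=0\Big\},\qquad
D_0:=\Big\{c\in\R^n:\sum_i c_i=0\Big\}\subset\Z .
\]
For $S\subset N$ we write $a_S:=\sum_{i\in S}a_i$, and likewise for other
vectors indexed by $N$. The $i$th unit vector is $\e_i$.

A nonempty group $S$ that shares risk internally evaluates its total trade by
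the sup-convolution
\[
G_S(Z):=\sup\Big\{\sum_{i\in S}G_i(Z_i):\sum_{i\in S}Z_i=Z\Big\}.
\]
Its stand-alone value is $G_S(0)$. A profile is \emph{regular} if the supremum
defining $G_N(0)$ is attained, and a trade attaining it is \emph{optimal}. For a
regular profile every $G_S$ is finite, since
$G_S(Z)\le G_N(Z)\le G_N(0)+\|Z\|_\infty$. On an atomless standard probability
space, law-invariant monetary utilities always give regular profiles
\citep[Theorem~2.5]{filipovic2008}. These include the entropic utility and the
utility associated with expected shortfall.

\subsection{Sharing rules and competitive prices}

A \emph{sharing rule} $\pi$ on a set $\Theta$ of regular profiles assigns gains
\[
\pi_i(\theta)\ge0,\qquad \sum_{i\in N}\pi_i(\theta)=G_N(0).
\]
Individual rationality and efficiency are thus part of the definition.

Let $\mathcal Q$ be the set of positive linear functionals $Q$ on $L^\infty$
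with $Q(1)=1$, that is, of finitely additive probabilities dominated by
$\mathbb P$. It is weak$^\ast$-compact. Put $G^*(Q):=\sup_Z\{G(Z)-Q(Z)\}$. The
definitions give
\begin{equation}\label{eq:conjugate}
G_S^*(Q)=\sum_{i\in S}G_i^*(Q)\ \ge\ G_S(0).
\end{equation}
The \emph{aggregate} of a regular profile is the gain function
$\bar G^\theta:=G_N-G_N(0)$. We call $Q\in\mathcal Q$ an \emph{equilibrium
price} if $\bar G^\theta\le Q$, or equivalently $G_N^*(Q)=G_N(0)$. One exists,
because $\bar G^\theta$ is concave and norm continuous, and monotonicity and
cash invariance place its supergradients in $\mathcal Q$.

If $Q$ is an equilibrium price and $x$ is an optimal trade, then
$\sum_i\{G_i(x_i)-Q(x_i)\}=\sum_iG_i^*(Q)$. Hence
\begin{equation}\label{eq:demand}
G_i(x_i)-Q(x_i)=G_i^*(Q)\qquad\text{for all }i.
\end{equation}
After a cash transfer making every $Q(x_i)$ zero, $(Q,x)$ is an Arrow--Debreu
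equilibrium in which participant $i$ gains $G_i^*(Q)$.

\begin{definition}[Competitive rule]
A sharing rule is \emph{competitive} if $\pi_i(\theta)=G_i^*(Q)$ for all $i$
and $\theta$, where $Q$ is an equilibrium price that depends on $\theta$ only
through $\bar G^\theta$.
\end{definition}

The set of equilibrium prices depends only on the aggregate, so competitive
rules exist on every set of regular profiles.

\subsection{Cartels and environments}

A \emph{cartel structure} is a partition $\C$ of $N$ into at least two cells,
called cartels. Singletons are allowed. The \emph{discrete} structure consists
of singletons only. We leave out the partition $\{N\}$, under which risk is
shared internally and nothing remains to be implemented.

The implementation argument needs less structure than monetary utilities
provide. Fix a \emph{menu} $\A\subset\Z$ with $0\in\A$ and $\A+D_0=\A$.

\begin{definition}[Environment]
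An \emph{environment} $E=(\C,(g_S)_{S\in\C})$ consists of a cartel structure
and functions $g_S:\A\to\R$ such that
\[
g_S(0)=0,\qquad g_S(a+c)=g_S(a)+c_S\quad(a\in\A,\ c\in D_0),
\]
and such that $W(E):=\max_{a\in\A}\sum_{S\in\C}g_S(a)$ exists. An outcome $a$ is
\emph{efficient} if it attains $W(E)$, and \emph{unacceptable} if $g_S(a)<0$ for
some $S\in\C$.
\end{definition}

On the menu $\A=\Z$, a regular profile and a cartel structure induce the
environment $E(\theta,\C)$ with
\[
g_S(a)=G_S(a_S)-G_S(0),\qquad W(E)=G_N(0)-\sum_{S\in\C}G_S(0).
\]
The definition also covers restricted menus, nonconcave utilities, and cartels
that pool cash but cannot reinsure their members.

\subsection{Mechanisms}

A \emph{mechanism} is a game form with perfect information, a finite horizon,
no chance moves, and outcomes in $\A$. Each decision node belongs to a
participant. Since $\A\subset\Z$, the budget is balanced at every terminal node.
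A mechanism is \emph{voluntary} if each participant has a strategy that forces
the outcome $0$.

In an environment $E$, the players are the cartels. Cartel $S$ controls all
nodes of its members and has payoff $g_S$. The environment is common knowledge
among the players, but the mechanism cannot depend on it. By SPNE we mean
subgame-perfect Nash equilibrium in pure strategies. As the horizon is finite,
a strategy profile is an SPNE exactly when no cartel gains by deviating at a
single node.

\section{Price-sign-and-choose mechanism}\label{sec:mechanism}

A \emph{division rule} on a set $\mathcal E$ of environments assigns to each
$E=(\C,g)\in\mathcal E$ numbers $\Pi_S(E)\ge0$, $S\in\C$, with sum $W(E)$.
Every efficient equilibrium of a voluntary mechanism yields gains of this kind.
The following theorem shows that there is no further restriction.

\begin{theorem}[Implementation under every cartel structure]\label{thm:main}
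Let $\Pi$ be a division rule on an arbitrary set $\mathcal E$ of environments on
$\A$. There is a voluntary mechanism, with at most $5n+7$ moves along any path,
such that the following statements hold for every $E=(\C,g)\in\mathcal E$.
\begin{itemize}
\item[(i)] An SPNE exists.
\item[(ii)] Every SPNE outcome $a$ satisfies $g_S(a)=\Pi_S(E)$ for all $S\in\C$.
\item[(iii)] If $W(E)>0$, every $a\in\A$ with these gains is an SPNE outcome.
\end{itemize}
\end{theorem}

\subsection{Postings and tests}

\begin{definition}[Posting]
A \emph{posting} $m=(\hat\C,(p_S)_{S\in\hat\C},x)$ consists of a cartel
structure $\hat\C$, price schedules $p_S:\A\to\R$ with $p_S(a+c)=p_S(a)+c_S$
for $c\in D_0$, and an outcome $x$ maximizing $\sum_Sp_S$. We require
\[
\gamma_S:=p_S(x)\ge0\quad(S\in\hat\C),\qquad \Gamma:=\sum_{S\in\hat\C}\gamma_S>0.
\]
Each posting is labeled either \emph{exact} or \emph{ceiling}. It is \emph{true}
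in $E=(\C,g)$ if $\C=\hat\C$ and, for every $S\in\C$,
\[
g_S=p_S\quad\text{(exact)},\qquad\qquad
g_S\le p_S\ \text{ and }\ g_S(x)=\gamma_S\quad\text{(ceiling)}.
\]
Otherwise it is \emph{false} in $E$.
\end{definition}

If $m$ is true in $E$, then $x$ is efficient and $W(E)=\Gamma$.

A \emph{chain} of length $h$ is the following game form. Participant $i_1$ may
stop with outcome $a^1$. If she continues, $i_2$ may stop with $a^2$, and so on
up to $i_h$. If nobody stops, the outcome is $a^{h+1}$. A chain of length zero
is a single outcome.

\begin{definition}[Test]
A \emph{test} for $m$ is a chain of length at most five such that, in every
environment in which $m$ is true, all SPNE outcomes of the chain are
unacceptable.
\end{definition}

Whether a chain is a test depends only on the posting. Every posting has a
test, for instance a positive cash payment from one cell of $\hat\C$ to another.
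The next lemma is the main technical step. However small the error in a posting,
it allows tests to produce every efficient division.

\begin{lemma}\label{lem:test}
Suppose that $m$ is false in $E$ and $W(E)>0$. For every outcome $y$ that is
efficient in $E$, there is a test for $m$ all of whose SPNE outcomes in $E$ give
each cartel $S$ the gain $g_S(y)$.
\end{lemma}
\noindent\emph{Proof: see Appendix~\ref{app:test}.}

\begin{example}[Testing an overstated gain]
Two participants each gain $2$ from an efficient trade $x$, but the posting
claims gains $(6,2)$. Let participant 1 be able to stop with $x+(2,-2)$, then
participant 2 with the cash transfer $(3,-3)$, and then participant 1 with
$(7,-7)$. The final outcome is $x+(3,-3)$. If the posting were true, nobody
would stop, and the gains would be $(9,-1)$. So the chain is a test. With the
actual gains, stopping is optimal at each node, and the gains are $(4,0)$.
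\end{example}

\subsection{Timing}

In a \emph{veto round with default $d$}, the participants speak in the order
$1,\dots,n$, and then once more in the same order. Any speaker may end the game
with outcome $d$. If nobody does, play continues. The second pass is needed only
for Proposition~\ref{prop:secret}.

The price-sign-and-choose (PS\&C) mechanism has two parameters, a set $M$ of
permitted postings and a cap $\varepsilon>0$ on the deposit.
\begin{itemize}
\item[1.] \emph{Pledge.} In turn, each participant $i$ announces
$\lambda_i\in[0,1/n]$.
\item[2.] \emph{Price.} Participant 1 either ends the game with outcome $0$ or
posts $m\in M$. This determines a treaty $z$, a chooser $k$, and a deposit
transfer $f\in D_0$, as specified below.
\item[3.] \emph{Sign.} A veto round with default $0$ takes place.
\item[4.] \emph{Choose.} Participant $k$ either ends the game with outcome $z$
or selects a test for $m$.
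\item[5.] A veto round with default $f$ takes place.
\item[6.] The test is played. If it ends with $a$, the outcome is $a+f$.
\end{itemize}

The treaty is $x$ adjusted for the pledges. Each $i\in S\in\hat\C$ pays
$\lambda_i\gamma_S$ into a fund, whose total
$\rho:=\sum_{S\in\hat\C}\lambda_S\gamma_S$ is returned in equal parts. Thus
$z_i:=x_i-\lambda_i\gamma_S+\rho/n$. If $m$ is true, cartel $S$ gains
\begin{equation}\label{eq:treaty}
\gamma_S^\lambda:=(1-\lambda_S)\gamma_S+\frac{|S|}{n}\rho\ \ge0
\end{equation}
from $z$, and these gains sum to $\Gamma$. The pledges serve only to break ties.

The chooser $k$ is the lowest-numbered participant whose cell in $\hat\C$ has
the largest value of $\gamma^\lambda_S$. That value is at least $\Gamma/n$. With
$\eta:=\min\{\varepsilon,\Gamma/n^2\}$, let $f_k:=(n-1)\eta$ and $f_i:=-\eta$
for $i\ne k$. For every proper subset $B$ of $N$ containing $k$,
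\begin{equation}\label{eq:deposit}
0<f_B=(n-|B|)\eta<\Gamma/n .
\end{equation}

A path has at most $n+1+2n+1+2n+5=5n+7$ moves. A participant who always vetoes
at stage 3 forces the outcome $0$, so the mechanism is voluntary.

\subsection{Equilibrium}

We first record how veto rounds work.

\begin{lemma}\label{lem:veto}
Consider a veto round with default $d$. Fix an SPNE of the subgame that follows
it, with outcome $a$.
\begin{itemize}
\item[(a)] In every extension to an SPNE of the round, the outcome is $a$ or
$d$, and every cartel weakly prefers it to $d$. It is $d$ if some cartel
strictly prefers $d$, and $a$ if all cartels strictly prefer $a$.
\item[(b)] If all cartels weakly prefer $a$, there is such an extension in which
nobody vetoes. Otherwise there is one in which every participant's strategy
prescribes a veto in the first pass.
\end{itemize}
\end{lemma}
\begin{proof}
Every cartel can force $d$. If all strictly prefer $a$, backward induction
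excludes a veto. This gives (a). The first claim in (b) is immediate. For the
second, solve the second pass by backward induction. Its outcome is $d$, so every
speaker in the first pass is indifferent and may veto.
\end{proof}

\begin{lemma}[Verification]\label{lem:verify}
Fix an environment $E$, pledges $\lambda$, and a posting $m$. The subgame
beginning at stage 3 has an SPNE.
\begin{itemize}
\item[(a)] If $m$ is true, $z$ is an SPNE outcome. It is the only one if
$\rho>0$.
\item[(b)] If $m$ is false, the only SPNE outcome is $0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $B$ be the chooser's actual cartel. The subgame following any test is finite
and therefore has an SPNE. In each of its equilibria, every cartel $S$ gains at
least $f_S$. Since total gains are at most $W(E)$ and $\sum_Sf_S=0$, the gain of
$B$ from any test lies in
\begin{equation}\label{eq:range}
[\,f_B,\ W(E)+f_B\,].
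\end{equation}

(a) If $m$ is true, every test has an unacceptable outcome, so stage 5 ends
with $f$. By \eqref{eq:deposit}, $f_B<\gamma_B^\lambda$, and $z$ is the chooser's
unique best choice. By \eqref{eq:treaty}, all cartels weakly prefer $z$ to $0$,
and strictly so if $\rho>0$. Apply Lemma~\ref{lem:veto} to stage 3.

(b) Let $m$ be false. We claim that the subgame beginning at stage 4 has an
SPNE, and that $B$ gains at least $W(E)+f_B$ in each of its equilibria. If
$W(E)=0$, both claims follow from \eqref{eq:range}.

Suppose that $W(E)>0$. For $\delta\ge0$, add cash to an efficient outcome to
obtain an efficient $y^\delta$ that gives $\delta$ to each cartel other than
$B$. Take the test for $y^\delta$ given by Lemma~\ref{lem:test}. For small
$\delta>0$, all gains at $y^\delta$ are positive. Nobody then vetoes this test,
and $B$ obtains $W(E)-(|\C|-1)\delta+f_B$. Letting $\delta\to0$ proves the lower
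bound.

For existence, select an SPNE after every test, using
Lemma~\ref{lem:veto}(b). The test for $y^0$ is then not vetoed and attains the
upper end of \eqref{eq:range}. The better of this test and $z$ is therefore an
optimal choice for $B$. This proves the claim.

It follows that, in every SPNE from stage 4 onward, the cartels other than $B$
together gain at most $-f_B<0$. One of them strictly prefers $0$. By
Lemma~\ref{lem:veto}, the subgame beginning at stage 3 has an SPNE, and its
outcome is necessarily $0$.
\end{proof}

\begin{proposition}\label{prop:implement}
Fix $M$, $\varepsilon>0$, an environment $E=(\C,g)$, and numbers $\Pi_S\ge0$,
$S\in\C$, with sum $W(E)$. Suppose that every posting in $M$ that is true in $E$
has $\gamma_S=\Pi_S$ for all $S$, and that $M$ contains such a posting if
$W(E)>0$. Then PS\&C has an SPNE, and every SPNE gives each cartel $S$ the gain
$\Pi_S$. Moreover, the outcome $x$ of each true posting in $M$ is an SPNE outcome.
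\end{proposition}
\begin{proof}
If $W(E)=0$, every posting is false. By Lemma~\ref{lem:verify}(b), an SPNE exists
and its outcome is always $0$. Assume from now on that $W(E)>0$.

Step 1: existence. Fix a true posting $m^*\in M$ with outcome $x^*$. After every
$(\lambda,m)$, use the SPNE constructed in Lemma~\ref{lem:verify}, with outcome
$z$ if $m$ is true and $0$ if it is false. Given $\lambda$, all true postings
give participant 1's cartel the same nonnegative gain. It is therefore optimal
for her always to post $m^*$. Let everyone pledge zero after every history. By
\eqref{eq:treaty}, a pledge $\lambda_i$ by a member of $S$ changes the gain of
$S$ by $-\lambda_i(1-|S|/n)\Pi_S\le0$. These strategies form an SPNE with outcome
$x^*$.

Step 2: payoffs. Take any SPNE. Every cartel gains at least $0$ because the
mechanism is voluntary. Let $\Pi_T>0$ and $\delta\in(0,1/n]$. Suppose that one
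member of $T$ pledges $\delta$, its other members pledge zero, and $T$ follows
the equilibrium from stage 2 onward. Whatever the others pledge, every true
posting then has $\rho\ge\delta\Pi_T>0$.

By Lemma~\ref{lem:verify}, a true posting now leads to its treaty and gives
participant 1's cartel a strictly positive gain. Any other move gives it zero.
Hence a true posting is made, and $T$ gains at least $(1-\delta)\Pi_T$. Since
$\delta$ is arbitrary, $T$ gains at least $\Pi_T$ in equilibrium. These lower
bounds add up to $W(E)$, so all of them hold with equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ consist of the exact postings $(\C,g,x)$ such that
$E=(\C,g)\in\mathcal E$, $W(E)>0$, and $g_S(x)=\Pi_S(E)$ for all $S$. For each
such $E$, a suitable $x$ is obtained by adding cash to an efficient outcome. An
exact posting is true only in the environment that it names. All three
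statements now follow from Proposition~\ref{prop:implement}.
\end{proof}

\begin{remark}
The proof uses only that outcomes can be shifted by balanced cash transfers and
that one outcome is the status quo. Theorem~\ref{thm:main} therefore holds for
any quasi-linear social choice problem with a status quo in which total utility
attains its maximum.
\end{remark}

\section{Selection of the competitive rule}\label{sec:selection}

From here on, $\A=\Z$ and environments are induced by regular profiles.

\begin{definition}\label{def:implement}
A mechanism \emph{implements a sharing rule $\pi$ under $\C$} if, for every
$\theta$ in the domain of $\pi$, it has an SPNE in $E(\theta,\C)$ and every SPNE
outcome $a$ satisfies
\[
G_S(a_S)=\sum_{i\in S}\pi_i(\theta)\qquad\text{for all }S\in\C.
\]
\end{definition}

Under the discrete structure, the environment determines the profile. By
Theorem~\ref{thm:main}, every sharing rule can be implemented under that
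structure. This settles the case $n=2$, in which there is no other.

\subsection{Rich classes of utilities}

For gain functions $(H_\ell)_{\ell\in I}$, with $I$ finite, and nonzero weights
$t\in\R_+^I$, define
\[
H^t(Z):=\sup\Big\{\sum_\ell t_\ell H_\ell(Z_\ell):\sum_\ell t_\ell Z_\ell=Z\Big\}.
\]
This is the utility of a firm formed by rescaling each firm $\ell$ by the factor
$t_\ell$ and merging the results.

\begin{definition}[Rich class]
A class $\G$ of gain functions is \emph{rich} if $H^t-H^t(0)\in\G$ whenever all
$H_\ell$ belong to $\G$ and $H^t$ is finite. We write $\Theta(\G)$ for the set of
regular profiles in $\G^n$.
\end{definition}

\begin{example}[One risk measure, unknown tolerances and exposures]\label{ex:rich}
The class of all gain functions is rich. Much smaller classes are rich as well.
Fix one monetary utility $U$ and consider
\[
Z\longmapsto\tau U\Big(\frac{Y+Z}{\tau}\Big)-\tau U\Big(\frac Y\tau\Big),
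\qquad \tau>0,\ Y\in L^\infty .
\]
Here $\tau$ is risk tolerance, and $Y$ is the initial position together with any
background risk. Both are unknown to the designer. By concavity, the supremum
defining $H^t$ is attained by equalizing the positions
$(Y_\ell+Z_\ell)/\tau_\ell$. Hence $H^t-H^t(0)$ is the member with
$\tau=\sum t_\ell\tau_\ell$ and $Y=\sum t_\ell Y_\ell$. The class is rich and all
its profiles are regular.
\end{example}

\subsection{Characterization}

\begin{theorem}[Cartels select the competitive rules]\label{thm:selection}
Let $n\ge3$, let $\G$ be rich, and let $\pi$ be a sharing rule on $\Theta(\G)$.
The following statements are equivalent.
\begin{itemize}
\item[(i)] Some mechanism implements $\pi$ under every cartel structure that
consists of one pair and $n-2$ singletons.
\item[(ii)] The rule $\pi$ is competitive.
\item[(iii)] A PS\&C mechanism implements $\pi$ under every cartel structure.
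\end{itemize}
\end{theorem}

Call $\pi$ \emph{pair invariant} if $\pi_k(\theta)=\pi_k(\theta')$ for all
$k\notin\{i,j\}$ whenever $\theta$ and $\theta'$ agree outside a pair $\{i,j\}$
and $G_{\{i,j\}}-G'_{\{i,j\}}$ is constant. The proof uses the following lemma.

\begin{lemma}\label{lem:pair}
If $n\ge3$ and $\G$ is rich, every pair-invariant sharing rule on $\Theta(\G)$
is competitive.
\end{lemma}
\noindent\emph{Proof: see Appendix~\ref{app:pair}.}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
(i)$\Rightarrow$(ii). Two profiles as in the definition of pair invariance induce
the same environment when $\{i,j\}$ is the only nonsingleton cartel. They
therefore have a common SPNE outcome $a$, and
$\pi_k(\theta)=G_k(a_k)=\pi_k(\theta')$ for $k\notin\{i,j\}$. Apply
Lemma~\ref{lem:pair}.

(ii)$\Rightarrow$(iii). Let $Q$ be the price that $\pi$ uses at $\theta$. For
$E=E(\theta,\C)$, define
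\[
\Pi_S(E):=\sum_{i\in S}\pi_i(\theta)-G_S(0)
=\sup_Z\{G_S(Z)-G_S(0)-Q(Z)\},
\]
where the equality is \eqref{eq:conjugate}. These numbers are nonnegative and
sum to $W(E)$. They depend only on $E$. Indeed, $a_S$ ranges over $L^\infty$ as
$a$ ranges over $\Z$, so $E$ determines each $G_S-G_S(0)$. The sup-convolution of
these functions differs from $\bar G^\theta$ by a constant, so $E$ also
determines $Q$. Thus $\Pi$ is a division rule, and Theorem~\ref{thm:main}
applies.

(iii)$\Rightarrow$(i) is immediate.
\end{proof}

\begin{remark}
The implication (i)$\Rightarrow$(ii) uses only that equilibrium outcomes are
determined by the environment. It therefore also covers game forms with
simultaneous moves, and Nash equilibrium. The implication
(ii)$\Rightarrow$(iii) holds for every $n\ge2$ and every set of regular profiles.
\end{remark}

\subsection{Linear price schedules}

An exact posting describes every cartel's utility in full. For competitive
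sharing, much less is usually needed. Let $M_{\mathrm{lin}}$ be the set of
ceiling postings of the form
\[
p_S(a)=\gamma_S+Q(a_S),\qquad Q\in\mathcal Q,\qquad Q(x_i)=0\ \text{ for all }i.
\]
The first mover thus names a partition, one pricing functional, one trade, and
at most $n$ numbers. The resulting mechanism makes no reference to a class of
utilities.

\begin{theorem}[Implementation with linear prices]\label{thm:linear}
Let $n\ge2$, and let $\theta$ be a regular profile with a unique equilibrium
price $Q^\theta$. Under every cartel structure $\C$, PS\&C with postings
$M_{\mathrm{lin}}$ has an SPNE, and every SPNE outcome $a$ satisfies
\[
G_S(a_S)=\sum_{i\in S}G_i^*(Q^\theta)\qquad\text{for all }S\in\C.
\]
\end{theorem}
\begin{proof}
Put $E=E(\theta,\C)$ and $\Pi_S:=G_S^*(Q^\theta)-G_S(0)$. A posting in
$M_{\mathrm{lin}}$ with partition $\C$ is true exactly when
\begin{equation}\label{eq:lineartrue}
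G_S^*(Q)=G_S(x_S)=\gamma_S+G_S(0)\qquad\text{for all }S\in\C.
\end{equation}
Summing gives $G_N^*(Q)=\sum_SG_S(x_S)\le G_N(0)$. Hence every true posting has
$Q=Q^\theta$ and $\gamma_S=\Pi_S$.

Conversely, let $x$ be an optimal trade with $Q^\theta(x_i)=0$ for all $i$. By
\eqref{eq:conjugate} and \eqref{eq:demand},
\[
G_S^*(Q^\theta)\ge G_S(x_S)\ge\sum_{i\in S}G_i(x_i)=G_S^*(Q^\theta).
\]
So \eqref{eq:lineartrue} holds with $\gamma_S=\Pi_S$, which gives a true posting
when $W(E)>0$. Apply Proposition~\ref{prop:implement}.
\end{proof}

By \eqref{eq:demand}, every equilibrium price is a supergradient of each $G_i$ at
a fixed optimal trade. The price is therefore unique as soon as one participant
has a Gateaux differentiable utility.

\begin{example}[A catastrophic layer with cartels]\label{ex:layer}
Consider the three-member syndicate of \citet[Examples~1 and~2]{ogaku2025}.
There are finitely many scenarios $P_s\ll\mathbb P$ with probabilities
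$\kappa_s>0$, and
\[
U_i(Y)=-\tau_i\log\sum_s\kappa_s\exp\big(-\mathbb E_{P_s}[Y]/\tau_i\big).
\]
The scenario means of $X=\sum_iX_i\le0$ are not all equal. That paper runs P\&C
on the set $K$ of divisions of $X$ into nonpositive parts. Prices have mean zero
under a full-support measure $\mu_K$, and members $i=2,3$ receive
$\int U_i(\xi_i)\,d\mu_K$.

Let members 2 and 3 form a cartel. By Example~\ref{ex:rich}, its utility $U_{23}$
has the same form with tolerance $\tau_2+\tau_3$. The cartel makes the final
choice at prices of mean zero, so it obtains at least
$\int U_{23}(\xi_2+\xi_3)\,d\mu_K$. Now
\[
U_{23}(\xi_2+\xi_3)\ge U_2(\xi_2)+U_3(\xi_3).
\]
Both sides are weak$^\ast$-continuous, and the inequality is strict at
$\xi=(0,X,0)$. By full support, the cartel is strictly profitable under P\&C.

With $T=\tau_1+\tau_2+\tau_3$, the unique equilibrium price and the competitive
positions are
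\[
Q(Z)=\frac{\sum_s\kappa_se^{-\mathbb E_{P_s}[X]/T}\,\mathbb E_{P_s}[Z]}
{\sum_s\kappa_se^{-\mathbb E_{P_s}[X]/T}},
\qquad
\xi_i^*=\frac{\tau_i}{T}\big(X-Q(X)\big)+Q(X_i).
\]
By Theorem~\ref{thm:linear}, every SPNE of PS\&C gives each cartel $S$ the
utility $\sum_{i\in S}U_i(\xi_i^*)$, whichever pair colludes, if any.
\end{example}

\section{Deterrence and secret cartels}\label{sec:deterrence}

Definition~\ref{def:implement} requires that cartels neither gain nor lose. A
designer who is willing to penalize them has more freedom. Say that a mechanism
\emph{deters a single cartel} if, whenever the structure has exactly one
nonsingleton cartel $S$, an SPNE exists and every SPNE outcome $a$ satisfies
$G_S(a_S)\le\sum_{i\in S}\pi_i(\theta)$.

\begin{corollary}[Deterrence and the core]\label{cor:core}
Let $\pi$ be a sharing rule on any set $\Theta$ of regular profiles. Some
voluntary mechanism implements $\pi$ under the discrete structure and deters a
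single cartel if and only if
\begin{equation}\label{eq:core}
\sum_{i\in S}\pi_i(\theta)\ge G_S(0)
\qquad\text{for all }\theta\in\Theta\text{ and nonempty }S\subset N.
\end{equation}
\end{corollary}
\begin{proof}
For singletons and for $N$, \eqref{eq:core} holds by definition. Any other $S$
can, as a cartel, secure $G_S(0)$ in a voluntary mechanism. This proves
necessity. For sufficiency, let $\Pi=\pi$ under the discrete structure. When
there is exactly one nonsingleton cartel $S$, let $\Pi_S=0$ and divide $W(E)$
equally among the singletons. Apply Theorem~\ref{thm:main}.
\end{proof}

So far, cartels have been known to the other participants. Suppose instead that
a group colludes in secret while the others play an equilibrium of the discrete
structure.

\begin{proposition}[Secret cartels]\label{prop:secret}
Suppose that the hypotheses of Proposition~\ref{prop:implement} hold for a
regular profile $\theta$ under the discrete structure, with gains
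$\pi_i(\theta)$. Then PS\&C has an SPNE with the following property. If a
nonempty proper subset $S$ of $N$ deviates in any way and the others do not, the
outcome $a$ satisfies
\[
G_S(a_S)\le\max\Big\{\sum_{i\in S}\pi_i(\theta),\ G_S(0)+(n-1)\varepsilon\Big\}.
\]
\end{proposition}
\begin{proof}
Take the SPNE constructed in Proposition~\ref{prop:implement}, with every veto
round played as in Lemma~\ref{lem:veto}(b). Each outsider pledges zero, vetoes
every false posting, and vetoes every test that follows a true posting. The
outcome is therefore $0$, a deposit transfer $f$, or the treaty $z$ of a true
posting. In the first two cases, $G_S(a_S)\le G_S(0)+(n-1)\varepsilon$. In the
third, \eqref{eq:treaty} gives $G_j(z_j)\ge\pi_j(\theta)$ for $j\notin S$, and
\[
G_S(z_S)\le G_N(0)-\sum_{j\notin S}G_j(z_j)\le\sum_{i\in S}\pi_i(\theta).\qedhere
\]
\end{proof}

Competitive rules satisfy \eqref{eq:core} by \eqref{eq:conjugate}. In this
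equilibrium, a secret cartel can thus exceed its competitive payoff by at most
$(n-1)\varepsilon$. The designer may choose any $\varepsilon>0$ without affecting
the exact conclusions of Theorems~\ref{thm:main}--\ref{thm:linear}. Unlike those
theorems, Proposition~\ref{prop:secret} concerns one equilibrium only.

\section{Conclusion}\label{sec:conclusion}

Under complete information and commitment, ignorance of the cartel structure
does not prevent a designer from prescribing any efficient division of the gains
among the cartels that respects their stand-alone values. This can be done by a
sequential, deterministic, and voluntary procedure with a balanced budget. If
the division is also to be unaffected by the cartel structure, then, with three
or more participants and a rich class of monetary utilities, it must be
competitive. This gives a reason for Arrow--Debreu pricing in a syndicate too
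small for price taking to be plausible.

The results rely on cartels being fixed before play and on the absence of
renegotiation between them after a veto. We also make no claim of robustness to
small departures from complete information, a known difficulty for
subgame-perfect implementation \citep{aghion2012}. How much survives when these
assumptions are relaxed remains open.

\begin{appendices}
\numberwithin{equation}{section}

\section{Construction of tests}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Write $E=(\C,g)$ and $m=(\hat\C,p,x)$. The phrase ``under $m$'' means ``in every
environment in which $m$ is true.'' Under $m$, cartel $S$ gains at most $p_S(a)$
from any outcome $a$, exactly $\gamma_S+c_S$ from $x+c$, and exactly $c_S$ from
$c\in D_0$. Total gains under $m$ never exceed $\Gamma$.

\medskip\noindent
\emph{Case 1: $\C\ne\hat\C$.}
Suppose first that some $i$ and $j$ share a cell of $\C$ but not of $\hat\C$.
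The outcome $y+L(\e_j-\e_i)$ has the same gains as $y$ in $E$. For large $L$, it
is unacceptable under $m$. It is the required chain, of length zero.

Otherwise $\C$ strictly refines $\hat\C$. Choose $i$ and $j$ in one cell of
$\hat\C$ and in different cells of $\C$, and choose $l$ in another cell of
$\hat\C$. Let $i$ stop with $y$ or continue to
\[
y-\e_i+(L+1)\e_j-L\e_l,\qquad L>0.
\]
In $E$, continuing costs her cartel $1$, so she stops. Under $m$, continuing
earns it $L$, so she continues. For large $L$, the cell of $l$ then has a negative
gain.

\medskip\noindent
In the remaining cases $\C=\hat\C$, and a move by a cartel means a move by one of
its members. Any numbers $(c_S)_{S\in\C}$ with sum zero arise from some
$c\in D_0$. In particular, a single $c_S$ can be chosen freely.

\medskip\noindent
\emph{Case 2: $\C=\hat\C$ and $W(E)>\Gamma$.}
Since $\sum_Sp_S(y)\le\Gamma<\sum_Sg_S(y)$, some $S$ has $p_S(y)<g_S(y)$. If
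$p_S(y)<0$, then $y$ itself is a test. Otherwise choose $c\in D_0$ with
$p_S(y)<c_S<g_S(y)$, and let $S$ stop with $y$ or continue to $c$. The outcome is
$y$ in $E$ and $c$ under $m$. As $c_S>0$, the outcome $c$ gives some other cartel
a negative gain.

\medskip\noindent
\emph{Case 3: $\C=\hat\C$ and $W(E)\le\Gamma$.}
Say that a chain \emph{yields} $(a,b)$ if its only SPNE outcome is $a$ in $E$ and
$b$ under $m$. The single outcome $a$ yields $(a,a)$. Given a chain yielding
$(a,b)$, put in front of it a move at which $S$ may stop with $d$. Backward
induction gives two rules.
\begin{itemize}
\item[(R1)] If $S$ strictly prefers $d$ to $a$ in $E$, and $b$ to $d$ under $m$,
the new chain yields $(d,b)$.
\item[(R2)] If $S$ strictly prefers $a$ to $d$ in $E$, and $d$ to $b$ under $m$,
the new chain yields $(a,d)$.
\end{itemize}

\noindent
\emph{Step 1 (detecting the error).}
We construct a chain of length at most two that yields $(a,x+c)$, where
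$c\in D_0$ and
\begin{equation}\label{eq:differ}
g_S(a)\ne\gamma_S+c_S\qquad\text{for some }S\in\C.
\end{equation}
If $g_S(x)\ne\gamma_S$ for some $S$, take the single outcome $x$. Suppose then
that $g_S(x)=\gamma_S$ for all $S$. Since $m$ is false, there are $S$ and
$w\in\A$ such that either $g_S(w)>p_S(w)$, or $m$ is exact and $g_S(w)<p_S(w)$.

In the first case, choose $c$ with $p_S(w)<\gamma_S+c_S<g_S(w)$. Starting from
$(x+c,x+c)$, rule (R1) gives $(w,x+c)$, and \eqref{eq:differ} holds.

In the second case, choose $c'$ with $g_S(w)<\gamma_S+c'_S<p_S(w)$. Starting from
$(w,w)$, rule (R1) gives $(x+c',w)$. Because
\[
\sum_Tp_T(w)\le\Gamma=\sum_T(\gamma_T+c'_T)
\]
and $p_S(w)>\gamma_S+c'_S$, some cartel $T$ has $p_T(w)<\gamma_T+c'_T$. Choose $c$
with $p_T(w)<\gamma_T+c_T<\gamma_T+c'_T$. Rule (R2), applied to $T$, gives
$(x+c',x+c)$, and \eqref{eq:differ} holds for $T$.

\medskip\noindent
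\emph{Step 2 (amplifying the error).}
For a chain yielding $(a,x+c)$, call $\gamma_S+c_S-g_S(a)$ the \emph{gap} of $S$.
The gaps sum to at least $\Gamma-W(E)\ge0$. By \eqref{eq:differ} they are not all
zero, so some cartel $R$ has a positive gap.

Let $T\ne R$ be any other cartel, and let $\delta>0$ be smaller than both
$\Gamma$ and the gap of $R$. The numbers
\[
d_R=\gamma_R+c_R-\delta,\qquad
d_T=\gamma_T+c_T-\Gamma+\delta,\qquad
d_S=\gamma_S+c_S\quad(S\ne R,T)
\]
sum to zero, so they arise from a pure cash transfer $d\in D_0$. Since
$g_R(a)<d_R<\gamma_R+c_R$, rule (R1), applied to $R$, gives $(d,x+c)$. The gap of
$T$ is now $\Gamma-\delta>0$.

As $y$ is efficient and $W(E)>0$, some cartel $B$ has $g_B(y)>0$. If $R\ne B$,
apply the construction once with $T=B$. If $R=B$, apply it twice, passing the gap
to another cartel and then back to $B$. Take $\delta<g_B(y)$ in the last
application. We obtain a chain of length at most four that yields $(d,x+c)$, with
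$d\in D_0$ and
\begin{equation}\label{eq:gap}
\gamma_B+c_B-d_B>\Gamma-g_B(y).
\end{equation}

\noindent
\emph{Step 3 (inserting $y$).}
Adding one transfer in $D_0$ to all outcomes of a chain changes none of the
players' comparisons. By \eqref{eq:gap}, we can do so in such a way that
\[
d_B<g_B(y)\qquad\text{and}\qquad\gamma_B+c_B>\Gamma.
\]
Put in front a move at which $B$ may stop with $y$. In $E$, the only SPNE outcome
is $y$. Under $m$, cartel $B$ obtains more than $\Gamma$ by continuing, and hence
in every SPNE. Some other cartel must then have a negative gain. The chain has
length at most five, so it is a test.
\end{proof}

\section{Pair invariance and competitive prices}\label{app:pair}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Write $\square$ for sup-convolution. For nonzero weights $t,t'\ge0$ and $s>0$,
\begin{equation}\label{eq:rules}
H^t(0)\ge0,\qquad H^{st}(Z)=sH^t(Z/s),\qquad H^{t+t'}=H^t\,\square\,H^{t'}.
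\end{equation}
The first two properties are immediate. In the third, the inequality $\le$
follows by using the same $Z_\ell$ in both terms. The inequality $\ge$ follows
from concavity, on replacing $Z_\ell$ and $Z'_\ell$ by their average with weights
proportional to $t_\ell$ and $t'_\ell$.

Fix $\theta^1,\dots,\theta^r\in\Theta(\G)$ with a common aggregate $\bar G$. Let
$I=\{1,\dots,r\}\times N$ and $H_{(q,i)}:=G_i^q$, and let $\bar t\in\R^I$ have all
entries equal to $1/r$. By concavity of $\bar G$,
\[
H^{\bar t}=\bar G+w,\qquad w:=\frac1r\sum_{q}G_N^q(0).
\]
Put $D:=\{t:0\le t\le\bar t\}\setminus\{0,\bar t\}$. For $t\in D$,
\eqref{eq:rules} gives $H^t\le H^{\bar t}$, so $H^t$ is finite.

A \emph{holding} is a list $(t^1,\dots,t^n)\in D^n$ with sum $\bar t$. It defines
a profile in $\G^n$ in which participant $k$ has the gain function
$H^{t^k}-H^{t^k}(0)$. This profile is regular. Indeed, if $(x_{(q,i)})_i$ is an
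optimal trade for $\theta^q$, the trades $Z_k:=\sum_\ell t^k_\ell x_\ell$ sum to
zero and satisfy $\sum_kH^{t^k}(Z_k)\ge w=H^{\bar t}(0)$. Let $\varphi_k$ be
$H^{t^k}(0)$ plus the gain that $\pi$ assigns to $k$ at this profile. Then
\begin{equation}\label{eq:phi}
\sum_k\varphi_k=w,\qquad \varphi_k\ge H^{t^k}(0)\ge0.
\end{equation}

\noindent
\emph{Step 1 ($\varphi_k$ depends only on $t^k$).}
By pair invariance and \eqref{eq:rules}, $\varphi_k$ is unchanged when two other
participants replace their vectors by nonzero nonnegative vectors with the same
sum. Let $u:=\bar t-t^k$ and fix $j\ne k$. First, let each $i\notin\{j,k\}$ keep
the fraction $1/n$ of her vector and pass the rest to $j$. Then give these
participants the vector $u/(n-1)$ one at a time, with $j$ absorbing the
difference. During this second phase their vectors sum to at most
\[
\Big(\frac1n+\frac{n-2}{n-1}\Big)u .
\]
The coefficient is less than one, so the vector of $j$ stays nonnegative and
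nonzero. At the end, everyone other than $k$ holds $u/(n-1)$. Hence $\varphi_k$ is
a function of $t^k\in D$ alone.

\medskip\noindent
\emph{Step 2 (linearity).}
For a holding $(s_1\bar t,\dots,s_n\bar t)$, the lower bounds $s_kw$ in
\eqref{eq:phi} sum to $w$. Therefore
\begin{equation}\label{eq:diagonal}
\varphi_k(s\bar t)=sw\qquad(0<s<1).
\end{equation}
Let $k\ne l$ and $t,t',t+t'\in D$. Give $t$ to $k$, give $t'$ to $l$, and divide
$\bar t-t-t'$ equally among the other $n-2\ge1$ participants. By \eqref{eq:phi},
\begin{equation}\label{eq:sum}
\varphi_k(t)+\varphi_l(t')\ \text{ depends only on }\ t+t'.
\end{equation}
Interchanging $t$ and $t'$ shows that $\varphi_k-\varphi_l$ takes the same value
at both points. For any $t\in D$, apply this to $t$ and $(\bar t-t)/2$, and then
to $(\bar t-t)/2$ and $\bar t/4$. With \eqref{eq:diagonal}, this gives
$\varphi_k=\varphi_l$. Denote the common function by $\varphi$.

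The set $D':=\{t/2:t\in D\}$ is convex, and the sum of any two of its elements
lies in $D$. By \eqref{eq:sum},
\[
\varphi(t)+\varphi(t')=2\varphi\big((t+t')/2\big)\qquad(t,t'\in D').
\]
A bounded solution of this equation on a segment is affine, and
$0\le\varphi\le w$. Hence $\varphi$ is affine on $D'$. By \eqref{eq:diagonal},
there is $v\in\R^I$ with $\varphi(t)=t\cdot v$ on $D'$ and $\bar t\cdot v=w$. For
$t\in D$, the vector $(\bar t-t)/(n-1)$ belongs to $D'$, so \eqref{eq:phi} gives
$\varphi(t)=w-(\bar t-t)\cdot v=t\cdot v$. By \eqref{eq:phi} and homogeneity,
\begin{equation}\label{eq:fuzzy}
t\cdot v\ge H^t(0)\qquad\text{for all nonzero }t\in\R_+^I.
\end{equation}

\noindent
\emph{Step 3 (identifying $v$).}
We show that $v_{(q,i)}=\pi_i(\theta^q)$. If $r=1$, this follows because the unit
vectors form a holding whose profile is $\theta^1$.

Let $r\ge2$. Give participant 1 the weight $1/r$ on $(q,i)$ and nothing else, and
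divide the remainder equally among the others. Form the analogous holding for the
family consisting of $\theta^q$ alone, again giving participant 1 the weight $1/r$
on $i$. In both cases, the remainder consists of the weight $1/r$ on every
$G_j^q$ with $j\ne i$, and of a further part whose utility is
\[
Z\longmapsto\frac{r-1}{r}\,\bar G\Big(\frac{r}{r-1}Z\Big)
\]
up to a constant. By \eqref{eq:rules}, the two holdings define the same profile.
Participant 1's gain at this profile is $v_{(q,i)}/r$ by Step 2, and it is
$\pi_i(\theta^q)/r$ by Step 2 and the case of a single profile. The claim follows.

\medskip\noindent
\emph{Step 4 (a common price).}
The sets $O_\ell:=\{Z:H_\ell(Z)>v_\ell\}$ are nonempty, norm open, and convex. So
is the cone
\[
O:=\Big\{\sum_\ell t_\ell Z_\ell:\ t\in\R_+^I\setminus\{0\},\ Z_\ell\in O_\ell\Big\}.
\]
By \eqref{eq:fuzzy}, $0\notin O$. The Hahn--Banach theorem gives a continuous
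linear functional $Q$ that is strictly positive on $O$. Since
$O_\ell+L^\infty_+\subset O_\ell$, the functional $Q$ is positive. It is nonzero,
so we may rescale it to lie in $\mathcal Q$.

For every $Z$ and $\delta>0$, cash invariance gives
$Z-H_\ell(Z)+v_\ell+\delta\in O_\ell$. Applying $Q$ and letting $\delta\to0$
yields $H_\ell^*(Q)\le v_\ell$. By Step 3, $Q$ belongs to each of
$\mathcal Q(\theta^1),\dots,\mathcal Q(\theta^r)$, where
\[
\mathcal Q(\theta):=\{Q\in\mathcal Q:\ G_i(Z)-Q(Z)\le\pi_i(\theta)
\text{ for all }i\text{ and }Z\}.
\]
These sets are weak$^\ast$-closed. We have shown that, as $\theta$ ranges over
the profiles in $\Theta(\G)$ with aggregate $\bar G$, they have the finite
intersection property. By compactness they have a common element, which we
select as the price $Q$ for $\bar G$. For each such profile,
\[
G_N(0)\le G_N^*(Q)=\sum_iG_i^*(Q)\le\sum_i\pi_i(\theta)=G_N(0).
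\]
Thus $Q$ is an equilibrium price and $\pi_i(\theta)=G_i^*(Q)$ for every $i$.
\end{proof}

\end{appendices}

\end{document}
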